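# Weighted Distance-Weighted Discrimination at Arbitrary Sample Sizes: Classification Thresholds and Exact Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiao, Zhang, Liu, Todd and Marron found the threshold that decides whether weighted Distance-Weighted Discrimination (DWD) classifies a new observation correctly. Their theorem assumes fixed sample sizes, independent components, nearly spherical covariances and a squared mean distance of the order of the dimension. We prove a finite-sample version, with the same threshold, that needs none of these assumptions. The only distributional condition is a bound on the kurtosis of one-dimensional projections. For regular populations we then find the exact limiting error rates for all weights, including at the threshold, with no restriction on the imbalance of the classes. The classical square-root formula for the cut-off can fail under heavy imbalance, and we derive the equation that replaces it. Estimated weights are shown to make DWD consistent at the smallest possible order of signal strength.

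**Key Words and Phrases:** Centroid rule; Finite-sample bound; High dimension, low sample size data; Linear discrimination; Unbalanced data.

## 1 Introduction

Distance-Weighted Discrimination (Marron, Todd and Ahn 2007) is a linear classifier for high-dimension, low-sample-size (HDLSS) data. Unlike the Support Vector Machine (SVM), it lets every observation influence the hyperplane, and this makes its intercept sensitive to the class sizes $n_+$ and $n_-$. Qiao et al. (2008) introduced class weights $w_+$ and $w_-$ to control this effect.

Their main HDLSS result, Theorem 4 of that paper, builds on the geometric representation of Hall, Marron and Neeman (2005) and Ahn et al. (2007). As the dimension $d$ grows with $n_\pm$ fixed, each sample approaches a regular simplex. The hyperplane then divides the segment between the centroids in the ratio $\sqrt{w_+n_+}:\sqrt{w_-n_-}$. We call this the *square-root law*. It yields a threshold for the squared distance $\Delta$ between the population means, on either side of which an error rate tends to zero or to one.

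Later work in the fixed-sample framework includes Bolivar-Cime and Marron (2013) and Qiao and Zhang (2015). The closest is that of Egashira, Yata and Aoshima (2021), who weakened the conditions for consistency and proposed a bias correction and optimal weights. Nakayama (2026) describes the failure of the geometric representation under strong spikes and its effect on the SVM.

Less is known for growing samples. Wang et al. (2022) analyzed a weighted reciprocal loss without an intercept. They obtained an exponential error bound for independent sub-Gaussian coordinates, assuming that $\Delta\gtrsim n^2\log n$ and $d\gtrsim n\Delta$, where $n=n_++n_-$. Huang and Yang (2019) used the replica method to derive error formulas when $n$ is proportional to $d$. The theory of centroid rules is more complete (Chan and Hall 2009; Hall and Pham 2010; Aoshima and Yata 2014), because those rules have a closed form.

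In this paper the geometric representation is replaced by an exact identity that compares DWD with a centroid rule on any data set. The identity is given in Section 2. In Section 3 we use it to prove the threshold theorem for arbitrary dimensions, sample sizes and covariance matrices. We also obtain exact error rates, a necessary and sufficient condition for consistency, and the limiting angle of the DWD direction. Section 4 compares the error formula with an existing simulation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Weighted DWD

### 2.1 Formulation

The training data are $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^d$, $y_i=\pm1$ and $n_\pm\ge1$. We write $\langle z\rangle_y$ for the average of $z_i$ over class $y$, and
$$\langle z\rangle=\langle z\rangle_++\langle z\rangle_-.$$
Inside these brackets, a class quantity such as $\bar x_y=\langle x\rangle_y$ is written without its subscript and refers to the class of the observation.

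Given a penalty $C>0$, put $\kappa=C^{-1/2}$. The DWD loss is $V(r)=1/r$ for $r\ge\kappa$ and $V(r)=2/\kappa-r/\kappa^2$ otherwise. Weighted DWD solves
$$\min_{\|\omega\|\le1,\ b\in\mathbb R}\ \sum_{i=1}^n w_{y_i}V(r_i),\qquad r_i=y_i(\omega'x_i+b).\tag{1}$$
Our results hold for every minimizer. On the events used in the proofs the minimizers have unit norm, so the results also apply to the constraint $\|\omega\|=1$ used by Qiao et al. The positive weights enter only through
$$\rho_y=\frac{\sqrt{w_yn_y}}{\sqrt{w_+n_+}+\sqrt{w_-n_-}}.$$

### 2.2 Comparison with the Centroid Rule

Let $v_0=\bar x_+-\bar x_-$, $D_0=\|v_0\|$ and $u=v_0/D_0$, assuming $D_0>0$. For a solution of (1) and any $H>0$, define reference margins $\alpha_y=\rho_yH$ and
$$q_i=\frac{\alpha_{y_i}^2}{\max(r_i,\kappa)^2},\qquad v=\langle qyx\rangle,\qquad k=\langle(q-1)y(x-\bar x)\rangle,$$
$$G=\langle(q-1)(\alpha-r)\rangle,\qquad J=-u'k.$$

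**THEOREM 1** *The averages $\langle q\rangle_+$ and $\langle q\rangle_-$ have a common value $\bar q$. Moreover $v=\bar qv_0+k=\|v\|\omega$, and*
$$G+D_0(1-\omega'u)+(\|v\|-u'v)=J+(\bar q-1)(H-D_0).\tag{2}$$
*Suppose that $\alpha_\pm\ge\kappa$, and that $H=D_0$ or $\bar q=1$. Then each of the three terms on the left of (2) lies in $[0,J]$, and*
$$\|\omega-u\|^2\le\frac{2J}{D_0},\qquad 0\le\bar qD_0-\|v\|\le J,\qquad \|v\|(\omega-u)=k+(\bar qD_0-\|v\|)u.\tag{3}$$

Here $G$ measures how far the margins are from the reference margins. The proofs bound $J$ by a fraction of $G$ plus empirical moments of the projections on $u$. These moments do not involve the DWD solution, and they are easy to control at any sample size.

## 3 HDLSS Theory for Weighted DWD

### 3.1 Conditions and Notation

The two samples are independent, and each is i.i.d. In class $y$ we write $x_i=\mu_y+e_i$, where $e_i$ has mean zero and covariance $\Sigma_y\ne0$.

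**Assumption 1** *In each class, $E(p'e)^4\le M(p'\Sigma_yp)^2$ for all $p\in\mathbb R^d$.*

Let $n_0=\min(n_+,n_-)$, $\delta=\mu_+-\mu_-$ and $\Delta=\|\delta\|^2$. Define
$$A_y=\frac{\operatorname{tr}\Sigma_y}{n_y},\qquad \Gamma=\delta\delta'+\frac{\Sigma_+}{n_+}+\frac{\Sigma_-}{n_-},\qquad D^2=\operatorname{tr}\Gamma=\Delta+A_++A_-,$$
$$\sigma_y^2=\frac{\operatorname{tr}(\Sigma_y\Gamma)}{D^2},\qquad s^2=\max_y\left\{\sigma_y^2+\frac{\operatorname{Var}_y(\|e\|^2)}{n_yD^2}\right\}.$$
Suppose $e$ is a linear image of independent standardized variables with bounded fourth moments. Then Assumption 1 holds and $\operatorname{Var}_y(\|e\|^2)\le c\operatorname{tr}\Sigma_y^2$, so that
$$s^2D^2\le c\max_y\{\delta'\Sigma_y\delta+\operatorname{tr}(\Sigma_y^2)/n_0\}.\tag{4}$$

For a new observation $X_0=\mu_y+e_0$ from class $y$, let $S_y=y(\omega'X_0+b)$. We write $P_0$ and $E_0$ for probability and expectation given the training data. The error rate of class $y$ is $\mathcal E_y=P_0(S_y\le0)$. The score predicted by the square-root law is
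$$m_y=\rho_yD-A_y/D.$$
Note that $|m_y|\le D$, that $m_++m_-=\Delta/D$, and that
$$m_y>0\iff\Delta>\left(\frac{w_{-y}n_{-y}}{w_yn_y}\right)^{1/2}A_y-A_{-y}.\tag{5}$$
After division by $d$, this is the threshold of Qiao et al.

### 3.2 Properties of the DWD Intercept

**THEOREM 2** *Let Assumption 1 hold, with $d$, $n_\pm$, $\mu_\pm$ and $\Sigma_\pm$ arbitrary. Fix $0<\rho\le1/2$ and $C\ge4/(\rho D)^2$, and put*
$$B=1+s^2\min\left\{C,\ \frac{n}{(\rho D)^2}\right\}.$$
*There is a constant $c$, depending only on $M$, such that for any weights, possibly chosen from the training data,*
$$P\big(\min(\rho_+,\rho_-)\ge\rho,\ |S_y-m_y|\ge t\big)\le\frac{cBs^2}{\rho^2t^2},\qquad 0<t\le D.\tag{6}$$
*In particular, for nonrandom weights with $\min(\rho_+,\rho_-)\ge\rho$:*

1. *If $m_y>0$, a new observation from class $y$ is correctly classified with probability at least $1-cBs^2/(\rho m_y)^2$.*
2. *If $m_y<0$, it is wrongly classified with probability at least $1-cBs^2/(\rho m_y)^2$.*

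This contains Theorem 4 of Qiao et al., with their fourth-moment bound placed on the independent components, as it is in their proofs. In their setting $n$, $C$ and the weights are fixed, $D^2\asymp d$, and sphericity and (4) give $s=o(D)$. Hence $B\to1$, while $|m_y|\asymp D$ away from the threshold.

The theorem goes further in two directions. First, take independent components, bounded eigenvalues, and fixed $C$ and $\rho$. Then $s$ and $B$ are bounded, so (5) decides the classification whenever $|m_y|\to\infty$. The earlier theorem needs $|m_y|\asymp\sqrt d$. The sample sizes may now grow at any rates, and may exceed $d$.

Second, neither sphericity nor independence is needed. Let $\Delta\asymp d$, and consider either Gaussian classes with covariance $I+d\,pp'$ for a unit vector $p\perp\delta$, or Kent's normal scale mixture discussed by Qiao et al. The geometric representation fails in both cases, but $s^2/D^2=O(1/d+1/n_0)$. With fixed $\rho_\pm$ and $C=4/(\rho D)^2$, both errors tend to zero as $d,n_0\to\infty$.

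Since (6) allows random weights, it also covers estimated ones. For $n_0\ge2$, let
$$\hat A_y=\frac{\langle\|x-\bar x\|^2\rangle_y}{n_y-1},\qquad \hat\rho_y=\frac12+\frac{\hat A_y-\hat A_{-y}}{2D_0^2},\qquad \hat w_y=\frac{\hat\rho_y^2}{n_y}.\tag{7}$$
If $\hat\rho_+$ is undefined or outside $(0,1)$, use $\hat\rho_\pm=1/2$. The idea of choosing weights to cancel the bias is due to Egashira et al. (2021), and the trace correction goes back to Chan and Hall (2009).

**COROLLARY 1** *Let Assumption 1 hold and $\Delta>0$. Put $\rho=\min_y(\Delta/2+A_y)/(2D^2)$ and let $C\ge4/(\rho D)^2$. With the weights (7),*
$$E\,\mathcal E_y\le\frac{cBs^2D^2}{\rho^2\Delta^2}.$$

### 3.3 Exact Error Rates

We now determine the error at the threshold, and we allow $\rho_+$ or $\rho_-$ to vanish at any rate.

**Assumption 2** *The penalty $C$ is fixed, and $d$, $n_0$ and $D$ tend to infinity. In each class:*

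- *$e=Q_yz$, where $Q_y$ is a $d\times d$ matrix and $z$ has independent entries with mean zero, variance one and fourth moments at most $M$.*
- *The eigenvalues of $\Sigma_y$ lie in $[1/M,M]$.*
- *Either $z$ is Gaussian or $\|Q_y'\delta\|_\infty=o(D)$.*

The condition $D\to\infty$ holds whenever the smaller class has size $o(d)$, however large the other class is. The last condition is automatic when $\Delta=o(d/n_0)$.

For $h\ge\kappa$ and $0\le a<\infty$, let $\varphi(r)=h^2/\max(r,\kappa)^2$, and let $\psi$ be the inverse of the increasing map $r\mapsto r-a\varphi(r)$. For $\sigma>0$ and $Z\sim N(0,1)$, put
$$\Lambda(\theta)=E\,\varphi\big(\psi(\theta+\sigma Z)\big).\tag{8}$$
This function is continuous and decreases strictly from $h^2/\kappa^2$ to $0$. If $h>\kappa$ and $a<\infty$, let $\theta(h,a,\sigma)$ be the root of $\Lambda(\theta)=1$. If $h\le\kappa$ or $a=\infty$, set $\theta(h,a,\sigma)=-\infty$.

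**THEOREM 3** *Let Assumption 2 hold, and let $\Phi$ be the standard normal distribution function.*

1. *If $\min(\rho_+,\rho_-)D\to\infty$ in probability, then for both classes*
$$\mathcal E_y=\Phi(-m_y/\sigma_y)+o_P(1).$$
2. *Suppose that $\rho_+D\to h\in[0,\infty)$, $A_+/D\to a\in[0,\infty]$ and $\sigma_+\to\sigma$. With $\theta=\theta(h,a,\sigma)$,*
$$\mathcal E_+=\Phi(-\theta/\sigma)+o_P(1),\qquad \mathcal E_-=\Phi\left(\frac{\theta-\Delta/D}{\sigma_-}\right)+o_P(1).$$

Up to passing to a subsequence and exchanging the classes, these cases cover every sequence of nonrandom weights. Part 1 shows that the window of width $s$ in Theorem 2 cannot be narrowed.

Part 2 shows where the square-root law ends. For finite $a$, that law predicts the mean score $h-a$, whereas the true mean score $\theta$ tends to $-\infty$ as $h\downarrow\kappa$. If the negative class is the smaller one and $\Delta=O(d/n_-)$, a finite $a$ corresponds to $n_+\gtrsim\sqrt{d\,n_-}$. The law can therefore fail even when both samples are much smaller than $d$. The map $\psi$ is a proximal map of the loss, as in the equations of Huang and Yang (2019) for the proportional regime.

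**COROLLARY 2** *Let Assumption 2 hold.*

1. *For nonrandom weights, $\mathcal E_++\mathcal E_-\to0$ in probability if and only if $m_+\to\infty$ and $m_-\to\infty$.*
2. *If $(\Delta+\min_yA_y)/D\to\infty$, the weights (7) give $\mathcal E_y=\Phi\{-\Delta/(2D\sigma_y)\}+o_P(1)$. In particular, both errors vanish if*
$$\Delta\to\infty\quad\text{and}\quad n_0\Delta^2/d\to\infty.\tag{9}$$
3. *For Gaussian classes with identity covariance and a given sequence $\Delta>0$, there are priors on the means with $\|\delta\|^2/\Delta\to1$ in probability, under which every classifier has $E(\mathcal E_++\mathcal E_-)\ge\frac12\exp(-2\Delta^2/D^2)$.*

Condition (9) is equivalent to $\Delta/D\to\infty$. Part 3 is a standard testing bound, included to show that no classifier improves on (9).

### 3.4 Properties of the DWD Direction

The angle formula of Qiao et al. (2008, Theorem 5) extends in the same way.

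**THEOREM 4** *Consider a sequence of problems satisfying the conditions of Theorem 2 with fixed $M$, $\Delta>0$ and $\min(\rho_+,\rho_-)\ge\rho$. If $Bs^2/(\rho D)^2\to0$, then*
$$\|\omega-u\|=o_P(1),\qquad \cos\angle(\omega,\delta)=\left(\frac{\Delta}{\Delta+A_++A_-}\right)^{1/2}+o_P(1).$$

## 4 Numerical Illustration

The Gaussian experiment in Section 4.2.1 of Qiao et al. (2008) has $d=1000$, $n_+=40$, $n_-=160$, $\Delta=25$ and identity covariances. Thus $D=7.5$ and $\sigma_\pm=1$. For unweighted DWD we have $\rho_+=1/3$, $m_+=-5/6$ and $m_-=25/6$.

| | False negative (%) | False positive (%) |
|---|---|---|
| Zero–one limit of Qiao et al. | 100 | 0 |
| Theorem 3, part 1 | 79.8 | 0.002 |
| Their simulation (Table 6) | 80.37 | 0.003 |

For their weighted fit the formula gives 33.8% and 0.18%, against the reported 25.05% and 3.09%. The penalty they report for that fit has $\kappa\approx5.6>\rho_\pm D=3.75$, so it lies outside the regime of part 1.

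## 5 Conclusion

The classification threshold of weighted DWD does not depend on the simplex geometry from which it was first derived. It holds in finite samples under a kurtosis bound alone. For regular populations the limiting errors are now determined for all weights, and estimated weights reach the optimal boundary (9).

We do not claim that the dependence on $B$ and $\rho$ in (6) is optimal. Penalties below $4/(\rho D)^2$ are treated only under Assumption 2, and the exact formulas do not cover strong spikes or bounded $D$.

## Appendix

Constants $c$ depend only on $M$. Under Assumption 2 they may also depend on $C$. We write $\bar e_y=\langle e\rangle_y$ and $\bar r_y=\langle r\rangle_y$, and $\lambda_y$ for the largest eigenvalue of $\Sigma_y$. Note that
$$\lambda_y/n_y\le(\operatorname{tr}\Sigma_y^2/n_y)^{1/2}\le sD.\tag{10}$$

**Proof of Theorem 1:**

We have $V'(r)=-\max(r,\kappa)^{-2}$, and $w_yn_y$ is proportional to $\alpha_y^2$. Stationarity in $b$ therefore gives $\langle q\rangle_+=\langle q\rangle_-$, and hence $v=\bar qv_0+k$. The gradient in $\omega$ is a negative multiple of $v$, so optimality on the ball gives $v=\|v\|\omega$ and $\omega'v=\|v\|$.

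It follows that $\langle qr\rangle=\|v\|$. Since $\langle r\rangle=\omega'v_0$,
$$G=(\bar q-1)H-\|v\|+\omega'v_0.$$
Together with $J=\bar qD_0-u'v$, this is (2).

If $\alpha_\pm\ge\kappa$, then $q_i$ is a nonincreasing function of $r_i$ that equals one at $\alpha_{y_i}$, so $G\ge0$. The other two terms are clearly nonnegative. Finally, (3) follows from $\|\omega-u\|^2\le2(1-\omega'u)$, from $\bar qD_0-\|v\|=J-(\|v\|-u'v)$, and from the two expressions for $v$. ∎

**LEMMA 1** *Let $\alpha\ge\kappa$, $q=\alpha^2/\max(r,\kappa)^2$ and $g=(q-1)(\alpha-r)$. For all real $r$ and $z$,*
$$|q-1||z|\le\frac g4+\frac{6z^2}{\alpha}+\frac{512\,Cz^4}{\alpha}1\{|z|>\alpha/8\}.\tag{11}$$
*If $\alpha>\kappa$ and $\beta=(C\alpha^2-1)^{-1}$, then*
$$-\beta g\le r-\alpha+\frac\alpha2(q-1)\le g,\tag{12}$$
$$|r-\alpha|\le2\sqrt{\alpha g}+(2+\beta)g.\tag{13}$$
*The upper bound in (12) also holds for $\alpha=\kappa$.*

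**Proof of Lemma 1:** Put $x=\max(r,\kappa)/\alpha=q^{-1/2}$. Then
$$g\ge\alpha(q-1)(1-x)=\alpha(1-x)^2(1+x)/x^2,$$
with equality if $r\ge\kappa$.

If $q\le4$, then $(q-1)^2=(q+\sqrt q)(q-1)(1-x)\le6g/\alpha$, and (11) follows from the arithmetic–geometric mean inequality. If $q>4$, then $g\ge\alpha(q-1)/2$, which proves (11) for $|z|\le\alpha/8$. For larger $|z|$, use $q|z|\le C\alpha^2z^4(8/\alpha)^3$.

For $r\ge\kappa$, the middle expression in (12) equals $\alpha(1-x)^2(1+2x)/(2x^2)$, which lies in $[0,g]$. Lowering $r$ from $\kappa$ does not decrease $g$, and it reduces this expression by $\kappa-r\le\alpha-r=\beta g$. This proves (12), and also (13) for $r<\kappa$.

Now let $r\ge\kappa$. If $x\le2$, then $\alpha g\ge\frac34(r-\alpha)^2$. If $x>2$, then $g\ge\frac34|r-\alpha|$. This completes the proof of (13). ∎

**LEMMA 2** *Under Assumption 1, the variable*
$$Y=\frac1D\Big\{|D_0^2-D^2|+\sum_y\big(|yv_0'\bar e_y-A_y|+\big|\|\bar e_y\|^2-A_y\big|\big)\Big\}$$
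*satisfies $EY^2\le cs^2/n_0$. For each $p\in\{v_0,\bar e_+,\bar e_-\}$ there is a decomposition*
$$\frac{p'(x_i-\bar x_{y_i})}{D}=L_i^p+N_i^p,\qquad E(L_i^p)^4\le cs^4,\qquad E\sum_{i=1}^n(N_i^p)^2\le cs^2.$$

**Proof of Lemma 2:** Each difference in $Y$ is a linear combination of $\delta'\bar e_y$, $\bar e_+'\bar e_-$ and $\|\bar e_y\|^2-A_y$. These have mean zero and variances
$$\frac{\delta'\Sigma_y\delta}{n_y},\qquad\frac{\operatorname{tr}(\Sigma_+\Sigma_-)}{n_+n_-},\qquad\frac{\operatorname{Var}_y(\|e\|^2)+2(n_y-1)\operatorname{tr}\Sigma_y^2}{n_y^3}.\tag{14}$$
Each variance is at most $cs^2D^2/n_0$.

For $i$ in class $y$, write $p=p_i+\gamma_ye_i$, where $\gamma_y\in\{0,\pm1/n_y\}$ and $p_i$ is independent of $e_i$. Let $L_i^p$ and $N_i^p$ be the variables
$$p_i'e_i/D\qquad\text{and}\qquad\gamma_y(\|e_i\|^2-\operatorname{tr}\Sigma_y)/D,$$
each centered at its class average. Centering reduces a sum of squares, so the bound on $N^p$ follows from the definition of $s$.

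Each coordinate of $\Sigma_y^{1/2}p_i$ is a constant plus a sum of independent centered variables of kurtosis at most $M$. Its fourth moment is therefore at most $c$ times its squared second moment. Minkowski's inequality and $Ep_ip_i'\preceq\Gamma$ give $E(p_i'\Sigma_yp_i)^2\le c\sigma_y^4D^4$. Conditioning on $p_i$ now gives $E(p_i'e_i/D)^4\le cs^4$. Centering costs at most a factor of 16. ∎

We use two standard tools. The first follows from symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_y=\langle\varepsilon e\rangle_y$, where the $\varepsilon_i$ are independent random signs, so that $E\|\zeta_y\|^2=A_y$. For any bounded nonrandom set $\mathcal P\subset\mathbb R^d$,
$$E\sup_{p\in\mathcal P}\big|\langle|p'e|\rangle_y-E|p'e|\big|\le4E\sup_{p\in\mathcal P}|p'\zeta_y|.\tag{15}$$

The second is due to Boucheron, Lugosi and Massart (2003). Let $R$ be a function of independent variables, and let $R^{(i)}$ be its value after the $i$th variable is replaced by an independent copy. If $\sum_iE[(R-R^{(i)})_+^2\mid\text{original variables}]\le\nu$ almost surely, then
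$$P(R>ER+t)\le e^{-t^2/(4\nu)},\qquad t>0.\tag{16}$$

**Proof of Theorem 2:**

*Step 1: a good event.* Put $\tau=\rho D$. Let $C'=C$ if $C\le n/\tau^2$, and $C'=0$ otherwise. Summing over the three vectors $p$ of Lemma 2, define
$$U=\frac1\tau\sum_p\big\langle(L^p)^2+(N^p)^2+C'(L^p)^4\big\rangle,\qquad\text{so that}\quad EU\le\frac{cBs^2}{\tau}.$$

Also let
$$R_y=\sup_{\|p\|\le1}\big\{E|p'e|-\langle|p'e|\rangle_y\big\}.$$
By (15), $ER_y\le4D$. If $p_*$ attains the supremum and $e_i$ is replaced by $e_i^*$, then $R_y-R_y^{(i)}\le|p_*'e_i^*|/n_y$. Since $e_i^*$ is independent of $p_*$, (10) shows that (16) applies with $\nu=sD$. Hence
$$P(R_y>5D)\le e^{-D/(4s)}\le cs^2/D^2.$$

For a small constant $c_1$, let $\Omega$ be the event on which
$$Y\le D/4,\qquad U\le c_1D,\qquad R_\pm\le5D,\qquad\max_{i,p}|N_i^p|\le\tau/16.$$
If $C'=0$, require in addition that $\max_{i,p}|L_i^p|\le\tau/16$. This last condition fails with probability at most $cns^4/\tau^4\le cBs^2/\tau^2$. Lemma 2 and Markov's inequality therefore give
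$$P(\Omega^c)\le cBs^2/\tau^2.\tag{17}$$
The event $\Omega$ does not involve the weights. In Steps 2 and 3 we work on $\Omega$, with any weights satisfying $\min(\rho_+,\rho_-)\ge\rho$.

*Step 2: the mean score.* Apply Theorem 1 with $H=D_0$. We have $|D_0-D|\le Y\le D/4$ and $\|\bar e_y\|\le2D$. Also $\alpha_y\ge3\tau/4\ge3\kappa/2$. Thus $\beta\le1$ in Lemma 1, and $\tau/16\le\alpha_y/8$.

Applying (11) separately to $L_i^p$ and $N_i^p$ gives
$$|k'p|/D\le G/2+cU,\qquad p\in\{v_0,\bar e_+,\bar e_-\}.$$
For $p=v_0$ this yields $J\le2G/3+cU$. Since $G\le J$,
$$G\le J\le cU,\qquad|k'\bar e_y|\le cDU,\qquad\|\omega-u\|^2\le cU/D.\tag{18}$$

Average (12) over each class and add the results. Using $\langle r\rangle=\omega'v_0$ and $0\le D_0-\omega'v_0\le J$, we obtain $D_0|\bar q-1|\le4J$. The separate averages then give $|\bar r_y-\alpha_y|\le3J$.

By (3), $\|v\|\ge D_0-5J\ge D/2$ if $c_1$ is small enough. Hence $\|\omega\|=1$, and (3) and (18) give $|(\omega-u)'\bar e_y|\le cU$. Now $E_0S_y=\bar r_y-y\omega'\bar e_y$, while $|\alpha_y-yu'\bar e_y-m_y|\le cY$. Therefore
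$$|E_0S_y-m_y|\le c(U+Y).\tag{19}$$

*Step 3: the spread of the score.* Put $f=\omega-u$. For $i$ in class $y$,
$$yf'e_i=(r_i-\bar r_y)-yu'(x_i-\bar x_y)+yf'\bar e_y.$$
Each term on the right has average absolute value at most $c\sqrt{DU}$. For the first term this follows from (13) and (18), for the second from the definition of $U$, and for the third from Step 2. Consequently
$$E_0|f'e_0|\le\langle|f'e|\rangle_y+R_y\|f\|\le c\sqrt{DU}.$$
Hölder's inequality gives $(Ez^2)^3\le(E|z|)^2Ez^4$. Together with Assumption 1, this yields
$$E_0(f'e_0)^2\le cDU.\tag{20}$$

*Step 4: conclusion.* We have $S_y-E_0S_y=yu'e_0+yf'e_0$, and
$$E[1_\Omega(u'e_0)^2]\le cE(v_0'e_0)^2/D^2=c\sigma_y^2.$$
By (17), (19), (20) and Markov's inequality, the probability in (6) is at most
$$c\left\{\frac{Bs^2}{\tau^2}+\frac{EU}{t}+\frac{s^2+D\,EU}{t^2}\right\}\le\frac{cBs^2}{\rho^2t^2},$$
because $t\le D$. Taking $t=|m_y|$ gives the two remaining assertions. ∎

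**Proof of Corollary 1:**

Let $\rho_y^*=(\Delta/2+A_y)/D^2$. These proportions give $m_\pm=\Delta/(2D)$. From
$$(n_y-1)(\hat A_y-A_y)=\big(\langle\|e\|^2\rangle_y-\operatorname{tr}\Sigma_y\big)-\big(\|\bar e_y\|^2-A_y\big)$$
and (14), we get $E(\hat A_y-A_y)^2\le cs^2D^2/n_y^2$. On $\{Y\le D/4\}$, the expression in (7) therefore satisfies
$$D|\hat\rho_y-\rho_y^*|\le cY_1,\qquad Y_1=Y+\sum_y|\hat A_y-A_y|/D,\qquad EY_1^2\le cs^2/n_0.\tag{21}$$
Outside an event of probability at most $cs^2D^2/\Delta^2$, we thus have $D|\hat\rho_y-\rho_y^*|\le\Delta/(4D)\le\rho D$. In that case $\min_y\hat\rho_y\ge\rho$ and $m_\pm\ge\Delta/(4D)$. Apply (6) with $t=\Delta/(4D)$. ∎

Under Assumption 2, Assumption 1 holds with constant $\max(M,3)$. Moreover, $s$ and $\sigma_\pm$ are bounded away from zero and infinity.

**LEMMA 3** *Let Assumption 2 hold. If $p$ is a function of the training data with $\|p-u\|=o_P(1)$, then for either class*
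$$\sup_t|P_0(p'e_0\le t)-\Phi(t/\sigma_y)|=o_P(1).$$

**Proof of Lemma 3:** The variable $v_0'\Sigma_yv_0$ has mean $\sigma_y^2D^2$. Applying (14) to the transformed data $\Sigma_y^{1/2}x_i$ shows that its variance is $O(D^2)$. Hence $p'\Sigma_yp=\sigma_y^2+o_P(1)$, which settles the Gaussian case.

Otherwise, for either class $y'$,
$$E\|Q_y'\bar e_{y'}\|_\infty^4\le cd/n_{y'}^2\le cD^4/d.$$
So $\|Q_y'u\|_\infty=o_P(1)$, and the same holds for $p$. The Berry–Esseen inequality for independent summands bounds the distance to the normal law of the same variance by $c\|Q_y'p\|_\infty/\|Q_y'p\|=o_P(1)$. ∎

**Proof of Theorem 3:**

*Part 1.* Choose a nonrandom $\tau\to\infty$ with $P(\min_y\rho_yD\ge\tau)\to1$, and use the proof of Theorem 2 with $\rho=\tau/D$. Since $B\le1+Cs^2$ is bounded, $P(\Omega)\to1$ and $U+Y=o_P(1)$. The assertion follows from (18), (19) and Lemma 3.

*Part 2, Step 1: preliminary bounds.* Choose $H$ in Theorem 1 so that $\bar q=1$. Then $\alpha_\pm\ge\kappa$, since $q_i\le\alpha_{y_i}^2/\kappa^2$. By (11), every array $z$ satisfies
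$$\langle|q-1||z|\rangle\le G/4+c\langle1+z^4\rangle.\tag{22}$$
Use this for $z=L^p$. For $N^p$, use $\langle|q-1||N^p|\rangle\le4\max_i|N_i^p|=O_P(1)$. Arguing as for (18), we get $G\le J=O_P(1)$ and $k'\bar e_+=O_P(D)$. Theorem 1 then gives
$$\|\omega-u\|=O_P(D^{-1/2}),\qquad\|k\|=O_P(\sqrt D),\qquad\|v\|=D+O_P(1),\qquad\omega'v_0=D+O_P(1).\tag{23}$$

Taking $z=\epsilon|q-1|^{1/3}$ in (22), for a small constant $\epsilon$, gives
$$\langle|q-1|^{4/3}\rangle=O_P(1).\tag{24}$$
If $\Delta>0$, taking $z=\delta'(x-\bar x)/\sqrt\Delta$ gives $k'\delta=O_P(\sqrt\Delta)$. Thus, in all cases,
$$\omega'\delta=\frac{\Delta+O_P(\sqrt\Delta)}{D+O_P(1)}=\frac\Delta D\{1+o_P(1)\}+o_P(1).$$

Put $\hat\theta=\omega'\mu_++b$. Then $E_0S_+=\hat\theta$ and $E_0S_-=\omega'\delta-\hat\theta$. By Lemma 3, it remains to prove that $\hat\theta\to\theta(h,a,\sigma)$ in probability.

*Step 2: the reference margin.* Since $\rho_+\to0$, we have $\alpha_-\ge\kappa\rho_-/\rho_+\to\infty$. So (12) gives $\bar r_-=\alpha_-+O_P(1)$. Using (23),
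$$\alpha_+=\rho_+(\alpha_++\alpha_-)=\rho_+\{D+(\alpha_+-\bar r_+)+O_P(1)\}.$$
The upper bound in (12) gives $\bar r_+\le\alpha_++G$, and hence $\alpha_+\ge h+o_P(1)$. On $\{\alpha_+\ge\kappa+\epsilon\}$, for fixed $\epsilon>0$, the two bounds in (12) give $\alpha_+-\bar r_+=O_P(1)$, and hence $\alpha_+=h+o_P(1)$. Since $\alpha_+\ge\kappa$,
$$\alpha_+\to h_1:=\max(h,\kappa)\quad\text{in probability}.$$
In particular, the maximum of $q_i$ over the positive class is $O_P(1)$.

Furthermore, $\omega'\bar e_+=(v_0+k)'\bar e_+/\|v\|=A_+/D+O_P(1)$. So
$$\hat\theta=\bar r_+-\omega'\bar e_+\le-A_+/D+O_P(1).$$
This settles the case $a=\infty$. From now on $A_+=O(D)$.

*Step 3: the margins of the positive class.* Put $v_1=\delta-\bar e_-$ and $k_y=\langle(q-1)e\rangle_y$. Then $k=k_+-k_-$ and $v=v_1+\langle qe\rangle_+-k_-$. For $i$ in the positive class,
$$\|v\|(r_i-\hat\theta)=v_1'e_i+\frac{q_i\|e_i\|^2}{n_+}+T_i(q)-k_-'e_i,\qquad T_i(\gamma)=\frac1{n_+}\sum_{j\ne i,\ y_j=+1}\gamma_je_j'e_i.\tag{25}$$
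We show that the last two terms have average absolute value $O_P(\sqrt D)$. By (15),
$$E\sup_{\|\gamma\|_\infty\le1}\|\langle\gamma e\rangle_+\|=E\sup_{\|p\|\le1}\langle|p'e|\rangle_+\le\sqrt{\lambda_+}+4\sqrt{A_+}=O(\sqrt D).\tag{26}$$

For $T_i$ we use the standard decoupling by a random partition. Let $I$ contain each positive index independently with probability $1/2$. Then $T_i(\gamma)$ is four times the expectation over $I$ of
$$1\{i\in I\}\,n_+^{-1}\sum_{j\notin I}\gamma_je_j'e_i.$$
Apply Jensen's inequality, replace the vectors outside $I$ by those of an independent copy $e^*$ of the positive sample, and enlarge both index sets. This gives
$$E\sup_{\|\gamma\|_\infty\le1}\langle|T(\gamma)|\rangle_+\le4E\sup_{p\in\mathcal P^*}\langle|p'e|\rangle_+,\qquad\mathcal P^*=\{\langle\gamma e^*\rangle_+:\|\gamma\|_\infty\le1\}.$$
By (15), applied conditionally on $e^*$, and by (26), the right side is at most
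$$cE\sup_{p\in\mathcal P^*}\|p\|+cE\langle|\zeta_+'e^*|\rangle_+=O(\sqrt D).$$
Hence $\langle|T(q)|\rangle_+=O_P(\sqrt D)$.

Next, (26) gives $\|k_+\|=O_P(\sqrt D)$, so $\|k_-\|=O_P(\sqrt D)$ by (23). In view of (24), for a large constant $K$ the vector $k_-$ lies with probability as close to one as desired in
$$\mathcal P_K=\big\{p=\langle\gamma e\rangle_-:\ \langle|\gamma|^{4/3}\rangle_-\le K,\ \|p\|\le K\sqrt D\big\}.$$
This set depends only on the negative sample. Conditioning on that sample, and using (15), Hölder's inequality and Assumption 1, we obtain
$$E\sup_{p\in\mathcal P_K}\langle|p'e|\rangle_+\le cK\sqrt D+4K^{3/4}E\big[\langle|\zeta_+'e|^4\rangle_-^{1/4}\big]\le cK\sqrt D+cK^{3/4}\sqrt{A_+}.$$
Hence $\langle|k_-'e|\rangle_+=O_P(\sqrt D)$.

Finally, $E\big|\|e_i\|^2/n_+-A_+\big|\le c\sqrt d/n_+=O(\sqrt D)$. Put $\xi_i=v_1'e_i/D$, so that $E|\xi_i|\le c$. Dividing (25) by $\|v\|$ gives
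$$\langle|r-aq-\hat\theta-\xi|\rangle_+=o_P(1).\tag{27}$$

*Step 4: the limiting equation.* Define $\varphi$, $\psi$ and $\Lambda$ with $h_1$ in place of $h$. By Step 2, $q_i-\varphi(r_i)=o_P(1)$ uniformly over the positive class. Both $\varphi$ and $\psi$ are Lipschitz, so (27) and $\langle q\rangle_+=1$ give
$$\langle\varphi(\psi(\hat\theta+\xi))\rangle_+=1+o_P(1).$$

Given the negative sample, the $\xi_i$ are i.i.d. Since $\|\bar e_+\|=O_P(\sqrt D)$, we have $\|v_1/D-u\|=o_P(1)$. Lemma 3 and the Dvoretzky–Kiefer–Wolfowitz inequality show that the empirical distribution function of the $\xi_i$ converges uniformly, in probability, to that of $N(0,\sigma^2)$. As $\varphi\circ\psi$ is bounded and monotone, integration by parts gives
$$\sup_t\big|\langle\varphi(\psi(t+\xi))\rangle_+-\Lambda(t)\big|=o_P(1).$$
Therefore $\Lambda(\hat\theta)\to1$ in probability. If $h>\kappa$, then $\hat\theta$ converges to the unique root. If $h\le\kappa$, then $\Lambda$ decreases strictly from the limit $1$, and $\hat\theta\to-\infty$. ∎

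**Proof of Corollary 2:**

If $m_\pm\to\infty$, then $\rho_\pm D\to\infty$, and part 1 of Theorem 3 shows that both errors vanish. Conversely, suppose both errors vanish. No subsequence can fall under part 2 of Theorem 3, for either class, because $\theta<\infty$ there. So part 1 applies, and it forces $m_\pm\to\infty$.

For the weights (7), (21) gives $\hat\rho_yD=(\Delta/2+A_y)/D+o_P(1)$. Part 1 of Theorem 3 then applies with $m_y=\Delta/(2D)+o_P(1)$. Since $D^2\asymp\Delta+d/n_0$, condition (9) is equivalent to $\Delta/D\to\infty$.

For the lower bound, give the larger class mean zero, and draw the other mean from $N(0,\Delta I/d)$. Given the training data, a new observation has law $N(0,I)$ or $N(\tilde\mu,(1+\eta)I)$, according to its class, where
$$\eta=\frac{\Delta}{d+n_0\Delta},\qquad E\|\tilde\mu\|^2=\frac{n_0\Delta^2}{d+n_0\Delta}.$$
The Kullback–Leibler divergence $\mathrm{KL}$ of the second law from the first satisfies
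$$E\,\mathrm{KL}\le\tfrac12E\|\tilde\mu\|^2+\tfrac14d\eta^2\le\frac{\Delta^2}{\Delta+d/n_0}\le\frac{2\Delta^2}{D^2}.$$
The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). Jensen's inequality completes the proof. ∎

**Proof of Theorem 4:**

By (17) and (18), $\|\omega-u\|=o_P(1)$. By (10), the variable $(\bar e_+-\bar e_-)'\delta/\sqrt\Delta$ has variance at most $2sD=o(D^2)$. Lemma 2 gives $D_0/D\to1$ in probability. Hence $u'\delta/\sqrt\Delta=\sqrt\Delta/D+o_P(1)$, and the result follows. ∎

## References

Ahn, J., Marron, J. S., Muller, K. M. and Chi, Y. (2007), "The High-dimension, Low-sample-size Geometric Representation Holds Under Mild Conditions", *Biometrika*, 94, 760–766.

Aoshima, M. and Yata, K. (2014), "A Distance-based, Misclassification Rate Adjusted Classifier for Multiclass, High-dimensional Data", *Annals of the Institute of Statistical Mathematics*, 66, 983–1010.

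Bolivar-Cime, A. and Marron, J. S. (2013), "Comparison of Binary Discrimination Methods for High Dimension Low Sample Size Data", *Journal of Multivariate Analysis*, 115, 108–121.

Boucheron, S., Lugosi, G. and Massart, P. (2003), "Concentration Inequalities Using the Entropy Method", *Annals of Probability*, 31, 1583–1614.

Chan, Y.-B. and Hall, P. (2009), "Scale Adjustments for Classifiers in High-dimensional, Low Sample Size Settings", *Biometrika*, 96, 469–478.

Egashira, K., Yata, K. and Aoshima, M. (2021), "Asymptotic Properties of Distance-weighted Discrimination and Its Bias Correction for High-dimension, Low-sample-size Data", *Japanese Journal of Statistics and Data Science*, 4, 821–840.

Hall, P., Marron, J. S. and Neeman, A. (2005), "Geometric Representation of High Dimension, Low Sample Size Data", *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

Hall, P. and Pham, T. (2010), "Optimal Properties of Centroid-based Classifiers for Very High-dimensional Data", *Annals of Statistics*, 38; arXiv:1002.4781.

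Huang, H. and Yang, Q. (2019), "Large Dimensional Analysis of General Margin Based Classification Methods", arXiv:1901.08057.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Marron, J. S., Todd, M. J. and Ahn, J. (2007), "Distance-Weighted Discrimination", *Journal of the American Statistical Association*, 102, 1267–1271.

Nakayama, Y. (2026), "Asymptotic Properties of Support Vector Machines in High-Dimension, Low-Sample-Size Settings under a Spiked Model", arXiv:2609.39173.

Qiao, X., Zhang, H. H., Liu, Y., Todd, M. J. and Marron, J. S. (2008), "Asymptotic Properties of Distance-Weighted Discrimination", manuscript. Revised as "Weighted Distance Weighted Discrimination and Its Asymptotic Properties", *Journal of the American Statistical Association*, 105 (2010), 401–414. Theorem numbers refer to the 2008 version.

Qiao, X. and Zhang, L. (2015), "Flexible High-dimensional Classification Machines and Their Asymptotic Properties", *Journal of Machine Learning Research*, 16, 1547–1572.

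Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, K. A., Chatterji, N. S., Haque, S. and Hashimoto, T. (2022), "Is Importance Weighting Incompatible with Interpolating Classifiers?", arXiv:2112.12986.
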